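\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\Hh}{\widehat{\mathrm{H}}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\cv}{\mathrm{cv}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\title{Entropy of Exchangeable Random Graphs in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Graphon entropy measures the randomness of the mechanism that generates a large graph. For a dense graph on $n$ nodes with an $\alpha$-H\"older graphon, $\alpha<1$, Skeja and Olhede estimate it at rate $n^{-\alpha/2}$ by searching over all partitions of the nodes. We give a polynomial-time estimator with rate $n^{-2\alpha/(2+\alpha)}+n^{-1/2}$, up to logarithmic factors, and show that no estimator has a better exponent. It needs neither the smoothness nor the sparsity as input, and the graphon may take the values $0$ and $1$. For sparse graphs its rate passes through three regimes. We prove a lower bound with the same exponent for low-degree polynomials in each regime. This gives evidence that, beyond an explicit level of sparsity, efficient estimators cannot reach the minimax rate. We also obtain faster rates for stochastic block models and a Central Limit Theorem for a nonparametric class.
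\end{abstract}

\section{Introduction}
An exchangeable random graph is generated by a graphon $f$, which assigns an edge probability to each pair of latent positions. The graphon entropy $\HH(f)$ is the average binary entropy of these probabilities. It does not depend on how the graphon is represented, and in the dense case it is the limiting information content of the graph per pair of nodes~\cite{janson,hjs}.

Skeja and Olhede~\cite{so} proposed estimating $\HH(f)$ from one observed network. For $f=\rho_nW$ with $W$ an $\alpha$-H\"older graphon, their Theorem~2 states that a plug-in estimator has error of order
\begin{equation}\label{eq:old}
(n\rho_n)^{-\alpha/(1+\alpha)}+\sqrt{\rho_n\log n/n}+\rho_nn^{-\alpha/2}.
\end{equation}
This rate is inherited from estimating the whole graphon. The estimator also optimizes over exponentially many partitions of the nodes. We ask how accurately the entropy can be estimated in polynomial time.

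\textbf{Our contributions.} Put
\begin{equation}\label{eq:rates}
a_n=\rho_n(n^2\rho_n)^{-\alpha/(2+\alpha)},\qquad
b_n=\rho_n(n\rho_n)^{-\alpha/(1+\alpha)},\qquad
\Psi_n=\min\{b_n,\;a_n+n^{-1/2}\}.
\end{equation}
We construct one polynomial-time estimator whose risk is $O(\Psi_n\sqrt{\log n})$ for all $\alpha\in(0,1]$ and all $\rho_n\ge(\log n)^2/n$ (Theorem~\ref{thm:main}). It is minimax optimal, up to logarithmic factors, for dense graphs of every smoothness and for sparse graphs with $\rho_n\ge n^{-(2-3\alpha)/4}$ (Proposition~\ref{prop:stat}). At the remaining polynomial sparsity levels, exhaustive search does polynomially better. We prove that polynomials of degree $n^{\epsilon/30}$ cannot improve on $\Psi_n$ by more than a factor of order $n^{\epsilon}$ (Theorem~\ref{thm:low}).

The main difficulty is that entropy is most sensitive to edge probabilities near $0$ and $1$, where squared error is too weak a measure of fit. We therefore cluster the nodes repeatedly, weighting each pair by the inverse of its current fitted probability, and show that the $\chi^2$ error contracts geometrically. For the low-degree bound, we construct two graphons that have different entropies and exactly equal densities of all small subgraphs.

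Section~2 fixes notation. Section~3 defines the estimator and states the upper and lower bounds. Section~4 treats block-constant graphons and asymptotic normality, and Section~5 concludes. Proofs are in the appendices.

\subsection{Related Work}
\subsubsection{Graphon Entropy and Graphon Estimation}
The closest work is~\cite{so}, which was extended to multiplex graphs in~\cite{so2}. We know of no published improvement of~\eqref{eq:old}. The bounds of~\cite{lwm} compare the entropy of the graph distribution with $\HH(f)$ and do not concern estimation. Minimax rates for edge probabilities in squared error are given in~\cite{glz,ktv}, and Kullback--Leibler bounds for maximum likelihood in~\cite{gk}. These results use exhaustive search. Polynomial-time methods with squared-error guarantees include singular value thresholding~\cite{chat,xu} and neighborhood smoothing~\cite{zlz}.

Our clustering step compares two nodes through their common neighbors with every third node. This idea comes from~\cite{zlz}; see also~\cite{iss}. We add the weights, a threshold normalized by the empirical variance, and the contraction argument. We also use a likelihood with nuclear-norm regularization, as in~\cite{dav}, and analyze it by the decomposition argument of~\cite{neg}. Its link is the classical arcsine transformation, which is discussed for low-rank models in~\cite{wc}.

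\subsubsection{Statistical and Computational Lower Bounds}
Our statistical benchmark adapts known methods: moment matching for entropy~\cite{wy,jvhw,hjww} and minimum description length~\cite{bc}. Low-degree lower bounds for estimating edge probabilities or communities appear in~\cite{lg,cmsw}. They do not imply bounds for a scalar functional, which may be easier to estimate. We use the recursion of Rush, Skerman, Wein and Yang~\cite{rswy} for testing between two planted models, which builds on Schramm and Wein~\cite{sw}. Sharp thresholds for such problems are studied in~\cite{sgsw}. The pair of graphons to which we apply the recursion is, to our knowledge, new. Low-degree bounds are evidence of hardness and do not cover all algorithms; the general conjecture that they do has counterexamples~\cite{mao}.

\section{Notation and Background}
Logarithms are natural. We write $\ell=\log n$, $\varepsilon_n=\sqrt{\ell/n}$ and $\rho=\rho_n$. Positive constants $c,C$ may change between occurrences. The operator, Frobenius and nuclear norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Appendix~D.0 states the external results (P1)--(P4) used in the proofs.

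\subsection{Graphon models}
A graphon is a symmetric measurable function $f:[0,1]^2\to[0,1]$. In the model $G(n,f)$, the latent variables $\xi_1,\dots,\xi_n$ are independent and uniform on $[0,1]$. Given them, the entries $A_{ij}=A_{ji}$, $i<j$, are independent Bernoulli variables with means $\theta_{ij}=f(\xi_i,\xi_j)$. Only $A$ is observed.

\begin{definition}[Block approximation error]
For an integer $k\ge1$, let $\delta_k(f)$ be the infimum of all $\delta$ with the following property. There is a measurable partition of $[0,1]$ into \emph{classes} of measure at least $1/k$ such that $|f(x,y)-f(x',y)|\le\delta$ for all $y$ and all $x,x'$ in the same class.
\end{definition}

\subsection{Graphon entropy}
\begin{definition}[Graphon entropy~\cite{janson,hjs}]
Let $\eta(x)=-x\log x$, with $\eta(0)=0$, and let $h(x)=\eta(x)+\eta(1-x)$. The entropy of $f$ is $\HH(f)=\iint h(f(x,y))\,dx\,dy$.
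\end{definition}

\subsection*{Sparse Regime}
For $\alpha\in(0,1]$, $M>0$ and $\rho\in(0,1]$, the class $\cF_\alpha(M,\rho)$ consists of all $f=\rho W$, where $W$ is a graphon with $|W(z)-W(z')|\le M|z-z'|^\alpha$ on $[0,1]^2$. Partitioning into equal intervals shows that $\delta_k(f)\le M\rho k^{-\alpha}$ on this class.

\section{A Polynomial-Time Entropy Estimator for Smooth Graphons}
We combine a clustering estimator with a convex estimator. The constants $C_0,C_1,C_2$ in their definitions are sufficiently large absolute constants, fixed in Appendix~A. A \emph{$\mu$-sample} of a set contains each element independently with probability $\mu$.

\begin{definition}[Weighted clustering]\label{def:cluster}
The input consists of disjoint node sets $I$ (rows) and $J$ (columns), a $\mu$-sample $J'$ of $J$, a family $\mathcal W$ of nonnegative vectors indexed by $J$, and $r>0$. For $w\in\mathcal W$ and distinct $u,v\in I$, compute
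\[
G_{uv}=\frac1{\mu n}\sum_{j\in J'}w_jA_{uj}A_{vj},\qquad
V_{uv}=\frac1{\mu n}\sum_{j\in J'}w_j^2A_{uj}A_{vj},\qquad
S_v=\frac1{\mu n}\sum_{j\in J'}w_jA_{vj}.
\]
Link $u$ and $u'$ if, for all $w\in\mathcal W$ and all $v\in I\setminus\{u,u'\}$,
\begin{equation}\label{eq:link}
|G_{uv}-G_{u'v}|\le C_0r\bigl(1+S_v+\sqrt{V_{uv}}+\sqrt{V_{u'v}}\bigr).
\end{equation}
In the graph of links, greedily choose a maximal set of centers with pairwise disjoint closed neighborhoods. Assign each such neighborhood to its center. Assign every other row to a center at distance two, which exists by maximality. The output is the resulting partition of $I$ into \emph{cells}.
\end{definition}

\begin{definition}[One round]\label{def:round}
A round with parameters $(\mu,r)$ takes a positive matrix $q$ on $I\times J$ and proceeds as follows, with $\omega_{ij}=1/q_{ij}$.
\begin{enumerate}
\item Draw a $\mu$-sample $J'$ of $J$. Cluster $I$ with the weight vectors $(\omega_{ij})_{j\in J}$, $i\in I$. Let $a(i)$ be the cell of $i$, and set $J_+=J\setminus J'$.
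\item Put $\tilde\omega_{uj}=|a(u)|^{-1}\sum_{i\in a(u)}\omega_{ij}$. Draw a $\mu$-sample $I'$ of $I$. With rows and columns exchanged, cluster $J_+$ with the weight vectors $(\tilde\omega_{uj})_{u\in I}$, $j\in J_+$. Let $b(j)$ be the cell of $j$.
\item Draw a $\mu$-sample $I''$ of $I\setminus I'$, and set $I_+=I\setminus(I'\cup I'')$. Let $\hat\theta_{ij}$ be the mean of $A$ on $(a(i)\cap I'')\times b(j)$, or $0$ if this set is empty.
\item Return the matrix $q_+=\frac1{12}q+\frac{11}{12}\hat\theta+r$ on $I_+\times J_+$.
\end{enumerate}
\end{definition}
The first three steps read disjoint sets of entries of $A$, none of which lies in $I_+\times J_+$.

\begin{definition}[Clustering estimator]
Split the nodes into $I$ and $J$, of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, and let $s_0=\lceil\log_2n\rceil$. For each $r\in\{1,\frac12,\frac14,\dots\}$ with $r\ge1/n$, start from the constant matrix $q=\max\{1,s_0^2r\}$ and run rounds with parameters
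\[
(\mu_s,r_s)=\bigl(1/(8s^2),\,s^2r\bigr),\qquad s=s_0,s_0-1,\dots,1.
\]
Use the same random samples for every $r$. With $q$ the final matrix and $I_*\times J_*$ its index set, put
\[
\widehat\Phi_r(A)=\frac1{|I_*||J_*|}\sum_{I_*\times J_*}\bigl(q_{ij}-A_{ij}-A_{ij}\log q_{ij}\bigr),
\]
where an empty average is $0$. The estimator $\Hh^{\cl}$ is $\min_r\widehat\Phi_r(A)+\min_r\widehat\Phi_r(1-A)$, clipped to $[0,\log2]$. Here $1-A$ denotes the complement graph.
\end{definition}

\begin{definition}[Convex estimator]
Consider the symmetric $n\times n$ matrices $X$ with $X_{ij}\in[0,\pi/2]$ and $\sin^2X_{ij}\in[\ell/n,1-\ell/n]$. Set
\[
L(X)=-\sum_{i\ne j}\bigl\{A_{ij}\log\sin^2X_{ij}+(1-A_{ij})\log\cos^2X_{ij}\bigr\},\qquad\lambda=C_2\sqrt n.
\]
Let $\widehat X$ minimize $L(X)+\lambda\|X\|_*$ to within additive error $1$. The estimator $\Hh^{\cv}$ is $L(\widehat X)/(n(n-1))$, clipped to $[0,\log2]$.
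\end{definition}

Our estimator is
\begin{equation}\label{eq:final}
\Hh=\text{the point of }\bigl[\Hh^{\cl}-3C_1\varepsilon_n,\ \Hh^{\cl}+3C_1\varepsilon_n\bigr]\text{ nearest to }\Hh^{\cv}.
\end{equation}
Computing $\Hh^{\cl}$ takes $O(\ell^2)$ clustering steps, each with $O(n^4)$ arithmetic operations. The objective defining $\widehat X$ is convex on a box and has a polynomially bounded Lipschitz constant, so projected subgradient descent finds $\widehat X$ in polynomial time. Thus $\Hh$ is a randomized polynomial-time estimator whose only input is $A$.

\begin{theorem}\label{thm:main}
Let $\alpha\in(0,1]$ and $M>0$. There are $C$ and $n_0$, depending only on $\alpha$ and $M$, such that for all $n\ge n_0$ and $(\log n)^2/n\le\rho\le1$,
\[
\sup_{f\in\cF_\alpha(M,\rho)}\E|\Hh-\HH(f)|\le C\min\left\{\rho\,(n\rho)^{-\frac{\alpha}{1+\alpha}},\ \ \rho\Bigl(\frac{\log n}{n^2\rho}\Bigr)^{\frac{\alpha}{2+\alpha}}+\sqrt{\frac{\log n}{n}}\right\}.
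\]
\end{theorem}
\begin{proof}See Appendix A.3.\end{proof}

The first term of~\eqref{eq:old} equals $b_n/\rho$, so Theorem~\ref{thm:main} gains at least a factor $\rho$ in the sparse regime. For $\rho=1$ and $\alpha<1$, it raises the exponent from $\alpha/2$ to $\min\{2\alpha/(2+\alpha),1/2\}$. For $\rho=\alpha=1$, it gives $n^{-1/2}$ with no logarithm. We bound the expected error, whereas~\eqref{eq:old} is stated with probability $1-e^{-C'n}$. Appendix~B.1 shows that for $\rho=1$ no estimator has uniformly vanishing error at that confidence level.

\subsection{Oracle Inequalities}
Theorem~\ref{thm:main} follows from bounds that hold for every graphon. With both minima taken over $1\le k\le n/\ell^4$, define
\[
R^{\cl}=\min_k\Bigl\{\delta_k(f)+\frac{k^2\ell}{n^2}\Bigr\}+\varepsilon_n,\qquad
R^{\cv}=\min_k\Bigl\{\delta_k(f)+\frac kn\Bigr\}+\frac\ell n+\frac{\|h(f)\|_{L^2}}{\sqrt n}.
\]

\begin{proposition}\label{prop:oracle}
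There are absolute constants $C,C_1,n_0$ such that, for $n\ge n_0$ and every graphon $f$:
\begin{enumerate}
\item[(i)] $|\Hh^{\cl}-\HH(f)|\le C_1R^{\cl}$ with probability at least $1-n^{-2}$;
\item[(ii)] $\E|\Hh^{\cv}-\HH(f)|\le CR^{\cv}$;
\item[(iii)] $\E|\Hh-\HH(f)|\le C\min\{R^{\cl},R^{\cv}\}$.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendices A.1--A.3.\end{proof}

\subsection{Optimality}
We first compare Theorem~\ref{thm:main} with what unlimited computation allows.

\begin{proposition}\label{prop:stat}
In the setting of Theorem~\ref{thm:main}, with the infimum over all estimators,
\[
c\Bigl\{\frac{a_n}{\ell^2}+\frac{\rho\log(e/\rho)}{\sqrt n}+\frac1n\Bigr\}
\le\inf_{\widetilde\HH}\sup_{f\in\cF_\alpha(M,\rho)}\E|\widetilde\HH-\HH(f)|
\le C\Bigl\{a_n\ell^{\frac\alpha{2+\alpha}}+\frac{\rho\log(e/\rho)}{\sqrt n}+\frac\ell n\Bigr\}.
\]
\end{proposition}
\begin{proof}See Appendix B.1.\end{proof}

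Let $\rho=n^{-\gamma}$ with $0\le\gamma<1$. The minimax exponent is then $\min\{\frac{2(\alpha+\gamma)}{2+\alpha},\frac12+\gamma,1\}$, and the exponent of $\Psi_n$ is given below.
\begin{center}
\begin{tabular}{lccc}
\toprule
Sparsity&$\gamma\le\frac{2-3\alpha}4$&$\frac{2-3\alpha}4\le\gamma\le\frac{1-\alpha}2$&$\gamma\ge\frac{1-\alpha}2$\\
\midrule
Exponent of $\Psi_n$&$\frac{2(\alpha+\gamma)}{2+\alpha}$&$\frac12$&$\frac{\alpha+\gamma}{1+\alpha}$\\
\bottomrule
\end{tabular}
\end{center}
The two exponents agree exactly when $\gamma=0$ or $\gamma\le(2-3\alpha)/4$. The next result shows that low-degree polynomials cannot close the gap elsewhere.

\begin{theorem}\label{thm:low}
Fix $\alpha\in(0,1]$, $M>0$ and $\epsilon\in(0,1)$. There is $c>0$ such that, for all large $n$ and $\ell^2/n\le\rho\le1$, some $f_0,f_1\in\cF_\alpha(M,\rho)$ satisfy
\[
|\HH(f_1)-\HH(f_0)|\ge c\,n^{-\epsilon}\min\{b_n,n^{-1/2}\}
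\]
and, for every polynomial $g$ in the entries of $A$ of degree at most $n^{\epsilon/30}$,
\[
|\E_{f_1}g-\E_{f_0}g|\le\frac2n\sqrt{\Var_{f_0}g}.
\]
Moreover, every such polynomial has $\sup_{f\in\cF_\alpha(M,\rho)}\{\E_f(g-\HH(f))^2\}^{1/2}\ge c\,n^{-\epsilon}\Psi_n$.
\end{theorem}
\begin{proof}See Appendix B.2.\end{proof}

Any estimator with risk $o(n^{-\epsilon}\min\{b_n,n^{-1/2}\})$ would therefore distinguish two graph distributions that no polynomial of this degree separates.

\section{Entropy Estimation Under Special Assumptions}
\subsection{Block-Constant Graphons}
If $W$ is block-constant and every block has width at least $1/k$, then $\delta_k(\rho W)=0$. Since $h(x)\le\rho\log(e/\rho)$ on $[0,\rho]$, Proposition~\ref{prop:oracle} gives the following.

\begin{cor}
For such a graphon $f=\rho W$, with $n\ge n_0$ and $k\le n/\ell^4$,
\[
\E|\Hh-\HH(f)|\le C\min\Bigl\{\frac{k+\ell}n+\frac{\rho\log(e/\rho)}{\sqrt n},\ \frac{k^2\ell}{n^2}+\sqrt{\frac\ell n}\Bigr\}.
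\]
\end{cor}
For $\rho=1$ and $k$ equal blocks, the bound in~\cite{so} is of order $(k/n)^{1/4}$. Ours is $O(\sqrt{\ell/n})$ for all $k\le n^{3/4}\ell^{-1/4}$, with no separation assumption on the blocks.

\subsection{Asymptotic Normality}
Central Limit Theorems are stated in~\cite{so} for constant and separable graphons. The convex estimator satisfies one without either structure.

\begin{cor}\label{cor:clt}
Let $\rho=1$ and let $W$ be fixed. Suppose that $W$ is either block-constant, or $\alpha$-H\"older with $\alpha>1/2$ and bounded away from $0$ and $1$. Then
\[
\sqrt n\,\bigl\{\Hh^{\cv}-\HH(W)\bigr\}\overset{d}{\to}\mathrm N\Bigl(0,\ 4\,\Var\int_0^1h(W(\xi_1,y))\,dy\Bigr).
\]
\end{cor}
\begin{proof}See Appendix C.\end{proof}

\section{Conclusion}
The entropy of a dense H\"older graphon can be estimated in polynomial time at the minimax rate, up to logarithmic factors, for every $\alpha\in(0,1]$. For sparse graphs the same estimator has the exponent of our low-degree lower bound. We have not determined the exact logarithmic factors, and the computational gap is established only in the low-degree sense. The results are theoretical: the constants are not optimized, and we report no experiments.

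\section*{A.1\quad Proof of Proposition~\ref{prop:oracle}(i)}
Throughout the appendices $n$ is sufficiently large. In A.1 and A.2 all constants are absolute. In the next two lemmas, $\theta$ and the input weights are fixed, and the entries of $A$ on $I\times J$ are independent. This is the situation after conditioning on $\xi$ and on all earlier steps.

\begin{lemma}\label{lem:cluster}
In Definition~\ref{def:cluster}, suppose that $\mu\ge\ell/n$, that $r\ge\sqrt{\ell/(\mu n)}$, and that $\mathcal W$ consists of at most $n$ vectors in $[0,1/r]^J$. Suppose also that $I$ is partitioned into classes of size at least $m\ge3$, with $\max_j|\theta_{uj}-\theta_{vj}|\le r$ for $u,v$ in the same class. For $w\in\mathcal W$, put
\[
B_u=1+\Bigl(\frac1n\sum_{j\in J}w_j^2\theta_{uj}^2\Bigr)^{1/2}.
\]
With probability at least $1-6n^{-7}$, every cell has at least $m$ members, and for all $w\in\mathcal W$ and all $u,u'$ in the same cell,
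\begin{equation}\label{eq:cell}
\frac1n\sum_{j\in J}w_j(\theta_{uj}-\theta_{u'j})^2\le CrB_u,\qquad B_{u'}\le CB_u.
\end{equation}
\end{lemma}

\begin{proof}
Write $\langle x,y\rangle_w=n^{-1}\sum_{j\in J}w_jx_jy_j$, with seminorm $\|\cdot\|_w$, and let $\theta_u$ be row $u$ of $\theta$. Then $\E G_{uv}=\langle\theta_u,\theta_v\rangle_w$ and $\Var\,G_{uv}\le\E V_{uv}/(\mu n)$. The summands of $G_{uv}$ and $S_v$ are at most $1/(\mu nr)$, and those of $V_{uv}$ are at most $1/(\mu nr^2)$. The assumptions give $\ell/(\mu nr)\le\min\{r,1\}$ and $\ell/(\mu nr^2)\le1$. By (P1) and a union bound over at most $3n^3$ statistics, with the stated probability,
\begin{equation}\label{eq:conc}
|G_{uv}-\langle\theta_u,\theta_v\rangle_w|\le Cr\bigl(1+\sqrt{\E V_{uv}}\bigr),\qquad
1+V_{uv}\asymp1+\E V_{uv},\qquad1+S_v\asymp1+\E S_v
\end{equation}
for all $w$ and $u\ne v$. We work on this event. By Cauchy--Schwarz, $\E S_v\le B_v$ and $\E V_{uv}\le B_uB_v$.

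If $u,u'$ are in the same class, then $|\langle\theta_u-\theta_{u'},\theta_v\rangle_w|\le r\,\E S_v$. By~\eqref{eq:conc}, they are linked once $C_0$ is a large enough absolute constant. Each cell therefore contains the class of its center and has at least $m$ members.

Now let $u,u'$ be any linked pair. By~\eqref{eq:link} and~\eqref{eq:conc},
\[
|\langle\theta_u-\theta_{u'},\theta_v\rangle_w|\le Cr(B_u+B_{u'}+B_v)\qquad\text{for }v\notin\{u,u'\}.
\]
Choose such a $v$ in the class of $u$. Since $w_j|\theta_{uj}-\theta_{vj}|\le1$, we have $B_v\le2B_u$. Replacing $\theta_v$ by $\theta_u$ changes the inner product by at most $r(\E S_u+\E S_{u'})$. Hence $|\langle\theta_u-\theta_{u'},\theta_u\rangle_w|\le Cr(B_u+B_{u'})$. Exchanging $u$ and $u'$ and adding gives
\[
\|\theta_u-\theta_{u'}\|_w^2\le Cr(B_u+B_{u'}).
\]
Because $w_j^2\le w_j/r$, the triangle inequality yields
\[
(B_u-B_{u'})^2\le r^{-1}\|\theta_u-\theta_{u'}\|_w^2\le C(B_u+B_{u'}).
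\]
As $B_u\ge1$, this forces $B_{u'}\le CB_u$. So~\eqref{eq:cell} holds for linked pairs. Two members of a cell are joined by at most four links, and the triangle inequality completes the proof.
\end{proof}

For a positive matrix $q$, write $\cE(q)=n^{-2}\sum(\theta_{ij}-q_{ij})^2/q_{ij}$, where the sum runs over the index set of $q$.

\begin{lemma}\label{lem:round}
In Definition~\ref{def:round}, suppose that $q\ge r$ entrywise and that, for some $m\le n$,
\[
r\ge\sqrt{\ell/(\mu n)},\qquad r\ge\ell/(\mu m^2),\qquad\mu m\ge\ell^{3/2}.
\]
Suppose that the rows, and likewise the columns, of $\theta$ are partitioned into classes within which they differ by at most $r$ in each coordinate. Outside an event of probability $n^{-6}$, the following holds: if every row class has at least $m$ members in $I_+$ and every column class has at least $m$ members in $J_+$, then
\[
\cE(q_+)\le\tfrac12\cE(q)+Cr.
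\]
\end{lemma}

\begin{proof}
Let $\Gamma^2=1+n^{-2}\sum_{I\times J}\omega_{ij}^2\theta_{ij}^2$. Since $\omega\theta\le1+\omega|\theta-q|$ and $\omega\le1/r$,
\begin{equation}\label{eq:Gamma}
\Gamma^2\le3+2\cE(q)/r.
\end{equation}

\emph{Step 1: rows.} We may assume that every row class has at least $m$ members in $I$. Put $B_i=1+(n^{-1}\sum_j\omega_{ij}^2\theta_{ij}^2)^{1/2}$, so that $n^{-1}\sum_iB_i^2\le2\Gamma^2$. Lemma~\ref{lem:cluster} gives, for all $i$ and all $u\in a(i)$,
\begin{equation}\label{eq:rows}
\frac1n\sum_j\omega_{ij}(\theta_{ij}-\theta_{uj})^2\le CrB_i,\qquad\frac1n\sum_j\omega_{ij}^2\theta_{uj}^2\le CB_i^2.
\end{equation}

\emph{Step 2: columns.} Condition on Step~1. We may assume that every column class has at least $m$ members in $J_+$. Put $\tilde B_j=1+(n^{-1}\sum_{u\in I}\tilde\omega_{uj}^2\theta_{uj}^2)^{1/2}$. By Jensen's inequality and~\eqref{eq:rows},
\[
\frac1{n^2}\sum_{u,j}\tilde\omega_{uj}^2\theta_{uj}^2\le\frac1{n^2}\sum_i\frac1{|a(i)|}\sum_{u\in a(i)}\sum_j\omega_{ij}^2\theta_{uj}^2\le C\Gamma^2.
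\]
Thus $n^{-1}\sum_j\tilde B_j\le C\Gamma$. Step~1 read no entry of $I\times J_+$, and $\tilde\omega\le1/r$. So Lemma~\ref{lem:cluster} applies again and gives
\[
\frac1n\sum_{u\in I}\tilde\omega_{uj}(\theta_{uj}-\theta_{uv})^2\le Cr\tilde B_j\qquad\text{for }j\in J_+,\ v\in b(j).
\]

\emph{Step 3: block means.} Given Steps~1 and~2, apply (P1) to the sampling of $I''$, with summands at most $1/(\mu nr)$. This gives
\begin{equation}\label{eq:cols}
\frac1{\mu n}\sum_{u\in I''}\tilde\omega_{uj}(\theta_{uj}-\theta_{uv})^2\le Cr\tilde B_j\qquad\text{for }j\in J_+,\ v\in b(j).
\end{equation}
All our rounds have $\mu\le1/8$, which we assume. Given Step~1, each row belongs to $I''$ independently with probability $\mu(1-\mu)\ge\mu/2$. By Chernoff's bound, every row cell $a$ satisfies $|a\cap I''|\ge\mu|a|/4$, except with probability $ne^{-\mu m/16}$.

Let $\bar\theta_{ij}$ be the mean of $\theta_{uv}$ over $u\in a(i)\cap I''$ and $v\in b(j)$. With averages over these same sets,
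\[
(\theta_{ij}-\bar\theta_{ij})^2\le2\operatorname*{avg}_u(\theta_{ij}-\theta_{uj})^2+2\operatorname*{avg}_{u,v}(\theta_{uj}-\theta_{uv})^2.
\]
Multiply by $\omega_{ij}/n^2$ and sum over $I\times J_+$. By~\eqref{eq:rows}, the first term contributes at most $Cr\Gamma$. For the second, note that $\sum_{i\in a}\omega_{ij}/|a\cap I''|\le4\tilde\omega_{uj}/\mu$ for $u\in a$. By~\eqref{eq:cols}, it also contributes at most $Cr\Gamma$. Hence
\begin{equation}\label{eq:bias}
n^{-2}\sum\omega_{ij}(\theta_{ij}-\bar\theta_{ij})^2\le Cr\Gamma.
\end{equation}
Each $\hat\theta_{ij}$ averages at least $\mu m^2/4\ge\ell/(4r)$ entries that have not been read before. By (P1),
\[
(\hat\theta_{ij}-\bar\theta_{ij})^2\le C(r\bar\theta_{ij}+r^2)\le C\bigl\{r\theta_{ij}+r^2+(\theta_{ij}-\bar\theta_{ij})^2\bigr\}.
\]
Using~\eqref{eq:bias}, $\omega\le1/r$ and $n^{-2}\sum\omega_{ij}\theta_{ij}\le\Gamma$, we obtain
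\[
n^{-2}\sum\omega_{ij}(\hat\theta_{ij}-\theta_{ij})^2\le Cr\Gamma.
\]

\emph{Step 4: the update.} Since $q_+\ge q/12$ and $q\ge r$, entrywise
\[
\frac{(q_+-\theta)^2}{q_+}\le\frac{36}q\Bigl\{\frac{(q-\theta)^2}{144}+(\hat\theta-\theta)^2+r^2\Bigr\}\le\frac{(q-\theta)^2}{4q}+36\,\omega(\hat\theta-\theta)^2+36r.
\]
Together with~\eqref{eq:Gamma}, this gives
\[
\cE(q_+)\le\tfrac14\cE(q)+C\bigl(r+\sqrt{r\cE(q)}\bigr)\le\tfrac12\cE(q)+Cr.
\]
The excluded events have total probability $O(n^{-7})$.
\end{proof}

We now prove part~(i). Let $k$ attain the minimum in $R^{\cl}$, and put
\[
m=\frac n{12k},\qquad\bar r=\delta_k(f)+\frac{8\ell}{m^2}+3\varepsilon_n\le CR^{\cl}.
\]
If $\bar r\ge1$, the claim follows from clipping. Otherwise the grid contains some $r\in(\bar r,2\bar r]$. Since $r>\delta_k(f)$, we can fix a partition as in the definition of $\delta_k(f)$ with $\delta=r$.

Each node survives all rounds with probability at least $1-2\sum_s\mu_s\ge1/2$, independently of the other nodes and of $\xi$. By Chernoff's bound, except with probability $O(ke^{-n/(48k)})$, every class has at least $m$ members in each of $I_*$ and $J_*$, and $|I_*|,|J_*|\ge n/12$.

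The parameters $(\mu_s,r_s)$ satisfy the three inequalities of Lemma~\ref{lem:round}, by the choice of $r$ and because $k\le n/\ell^4$. The matrix entering round $s$ is at least $r_s$, by the initialization or the preceding update. Iterating the lemma, the final matrix satisfies
\[
\cE(q)\le2^{-s_0}(1+s_0^2r)+Cr\sum_{s\ge1}2^{1-s}s^2\le Cr
\]
with probability $1-O(n^{-5})$.

Next consider any grid value $r'$. Its final matrix has entries in $[1/n,3s_0^2]$ and was computed without reading $A$ on $I_*\times J_*$. By Hoeffding's inequality, with probability $1-O(n^{-5})$ every $\widehat\Phi_{r'}(A)$ is within $C\ell^{3/2}/n\le\varepsilon_n$ of its conditional mean. That mean equals
\[
\bar\Phi+\operatorname*{avg}_{I_*\times J_*}\Bigl(\theta\log\frac\theta q-\theta+q\Bigr),\qquad\text{where }\bar\Phi=\operatorname*{avg}_{I_*\times J_*}\eta(\theta).
\]
The expression in parentheses lies between $0$ and $(\theta-q)^2/q$. So its average is nonnegative for every $r'$, and is at most $144\,\cE(q)\le Cr$ for $r'=r$. It follows that $|\min_{r'}\widehat\Phi_{r'}(A)-\bar\Phi|\le Cr$.

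The sets $I_*,J_*$ are independent of $\xi$, and changing one $\xi_i$ changes $\bar\Phi$ by at most $12/n$. The bounded differences inequality gives $|\bar\Phi-\iint\eta(f)|\le C\varepsilon_n$ with probability $1-O(n^{-5})$. Finally, the complement graph has law $G(n,1-f)$ and $\delta_k(1-f)=\delta_k(f)$, so the same argument applies to it. Adding the two bounds proves~(i).\qed

\section*{A.2\quad Proof of Proposition~\ref{prop:oracle}(ii)}
Let $U_n=\binom n2^{-1}\sum_{i<j}h(\theta_{ij})$. For a matrix $P$ of probabilities, let
\[
\cL(P)=-\binom n2^{-1}\sum_{i<j}\bigl\{A_{ij}\log P_{ij}+(1-A_{ij})\log(1-P_{ij})\bigr\}.
\]
Call a graphon $g$ \emph{$k$-admissible} if it is a step function with at most $k$ classes, $\ell/n\le g\le1-\ell/n$, and $f(1-f)\le4g(1-g)$. Write $g_{ij}=g(\xi_i,\xi_j)$ and $\chi^2(g)=\iint(f-g)^2/\{g(1-g)\}$.

Given $\xi$, the mean of $\cL(g)-U_n$ is an average of Bernoulli Kullback--Leibler divergences. Each lies between $0$ and $(\theta_{ij}-g_{ij})^2/\{g_{ij}(1-g_{ij})\}$. The conditional variances of $\cL(g)$ and $\cL(\theta)$ are at most $C/n^2$, because $x(1-x)\log^2\{x/(1-x)\}$ is bounded. Therefore
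\begin{equation}\label{eq:loss}
\E|\cL(g)-U_n|\le\chi^2(g)+C/n,\qquad\E|\cL(\theta)-U_n|\le C/n.
\end{equation}

\begin{lemma}\label{lem:convex}
For every $k$-admissible $g$, we have $\E|\Hh^{\cv}-U_n|\le C\{k/n+\chi^2(g)\}$.
\end{lemma}

\begin{proof}
Condition on $\xi$. The matrix $X^*_{ij}=\arcsin\sqrt{g_{ij}}$ is feasible and has rank at most $k$. The $(i,j)$ term of $L$ has first and second derivatives
\[
\frac{2(\sin^2x-A_{ij})}{\sin x\cos x}\qquad\text{and}\qquad\frac{2A_{ij}}{\sin^2x}+\frac{2(1-A_{ij})}{\cos^2x}\ge2.
\]
Thus $\nabla L(X^*)=Z+Y$, where both matrices have zero diagonal and
\[
Z_{ij}=\frac{2(\theta_{ij}-A_{ij})}{\sqrt{g_{ij}(1-g_{ij})}},\qquad Y_{ij}=\frac{2(g_{ij}-\theta_{ij})}{\sqrt{g_{ij}(1-g_{ij})}}.
\]
The $Z_{ij}$ are centered, with variance at most $16$ and absolute value at most $3\sqrt{n/\ell}$. By (P2), if $C_2$ is large enough, $\|Z\|_{\rm op}\le\lambda/2$ with probability at least $1-n^{-2}$. We work on this event.

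Let $\Delta=\widehat X-X^*$, $x=\|\Delta\|_F$ and $d=L(\widehat X)-L(X^*)$. Let $\Pi$ be the orthogonal projection onto the kernel of $X^*$, and put $\Delta_2=\Pi\Delta\Pi$ and $\Delta_1=\Delta-\Delta_2$. The rank of $\Delta_1$ is at most $2k$, so $\|\Delta_1\|_*\le\sqrt{2k}\,x$. Also $\|X^*+\Delta_2\|_*=\|X^*\|_*+\|\Delta_2\|_*$. The definition of $\widehat X$ then gives
\[
d\le\lambda(\|\Delta_1\|_*-\|\Delta_2\|_*)+1.
\]
The bound on the second derivatives, together with $\sum_i\Delta_{ii}^2\le3n$, gives
\[
d\ge-\tfrac\lambda2(\|\Delta_1\|_*+\|\Delta_2\|_*)-\|Y\|_Fx+x^2-3n.
\]
Subtracting the first inequality from twice the second eliminates $\Delta_2$. With $\beta=\lambda\sqrt{2k}+\|Y\|_F$, we obtain
\[
2x^2-2\beta x-7n\le d\le\beta x+1.
\]
Hence $x\le C(\beta+\sqrt n)$ and $|d|\le C(nk+\|Y\|_F^2)$.

Now $\E\|Y\|_F^2\le4n^2\chi^2(g)$ and $L(X^*)=n(n-1)\cL(g)$. Since $U_n\in[0,\log2]$, clipping does not increase the error, and the exceptional event contributes at most $n^{-2}$. The lemma follows from~\eqref{eq:loss}.
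\end{proof}

It remains to construct $g$. Put $\delta=\delta_k(f)+1/n$, and let $\tau$ be the smallest multiple of $1/n$ that is at least $2\delta+\ell/n$. If $\tau>1/2$, the desired bound is trivial. Otherwise, take a partition as in the definition of $\delta_k(f)$ with this $\delta$. The oscillation of $f$ on each product of classes is at most $2\delta$. So some step graphon with values in $n^{-1}\mathbb Z$ is uniformly within $\tau$ of $f$. Clip it to $[\tau,1-\tau]$ and call the result $g$. Then $|f-g|\le2\tau$, $f\le2g$ and $1-f\le2(1-g)$. Thus $g$ is $k$-admissible and
\begin{equation}\label{eq:comp}
\chi^2(g)\le8\tau\le C\{\delta_k(f)+\ell/n\}.
\end{equation}
By (P3), $\E|U_n-\HH(f)|\le\sqrt{2/n}\,\|h(f)\|_{L^2}$. Combining this with Lemma~\ref{lem:convex} and~\eqref{eq:comp} proves~(ii).\qed

\section*{A.3\quad Proofs of Proposition~\ref{prop:oracle}(iii) and Theorem~\ref{thm:main}}
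By~(i) and~\eqref{eq:final}, we always have $\E|\Hh-\HH(f)|\le CR^{\cl}$. Since $k^2\ell/n^2\le k/n$ for $k\le n/\ell^4$, we also have $R^{\cl}\le R^{\cv}+\varepsilon_n$.

If $R^{\cv}>\varepsilon_n$, then $R^{\cl}\le2R^{\cv}$, and~(iii) follows. If $R^{\cv}\le\varepsilon_n$, then $R^{\cl}\le2\varepsilon_n$. By~(i), the interval in~\eqref{eq:final} then contains $\HH(f)$ with probability at least $1-n^{-2}$. On that event $|\Hh-\HH(f)|\le|\Hh^{\cv}-\HH(f)|$, so~(iii) follows from~(ii).

For Theorem~\ref{thm:main}, use $\delta_k(f)\le M\rho k^{-\alpha}$. Take $k=\lceil(n^2\rho/\ell)^{1/(2+\alpha)}\rceil$ in $R^{\cl}$ and $k=\lceil(n\rho)^{1/(1+\alpha)}\rceil$ in $R^{\cv}$. Both are at most $n/\ell^4$ for large $n$. Since $h(x)\le2\sqrt x$, this gives
\[
R^{\cl}\le Ca_n\ell^{\alpha/(2+\alpha)}+\varepsilon_n,\qquad R^{\cv}\le Cb_n+\ell/n+2\sqrt{\rho/n}.
\]
Finally, $\ell/n\le\sqrt{\rho/n}\le b_n$, because $n\rho\ge\ell^2$ and $\alpha\le1$.\qed

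\section*{B.1\quad Proof of Proposition~\ref{prop:stat}}
\emph{Upper bound.} Let $\mathcal M$ be the set of symmetric $n\times n$ block-constant matrices with at most $k$ classes and entries in $\{1/n,\dots,1-1/n\}$. Then $\log|\mathcal M|\le(n+k^2)\ell$. Put $\widetilde\HH=\min_{P\in\mathcal M}\cL(P)$. Given $\xi$, each likelihood ratio has mean at most one, so
\[
\E\exp\Bigl\{\tbinom n2\bigl(\cL(\theta)-\widetilde\HH\bigr)\Bigr\}\le|\mathcal M|.
\]
By Jensen's inequality, $\E(\cL(\theta)-\widetilde\HH)_+\le\binom n2^{-1}\log(1+|\mathcal M|)$. In the other direction, $\widetilde\HH\le\cL(g)$ for the graphon $g$ of~\eqref{eq:comp}. By~\eqref{eq:loss} and (P3),
\[
\E|\widetilde\HH-\HH(f)|\le C\Bigl\{\delta_k(f)+\frac{k^2\ell}{n^2}+\frac\ell n+\frac{\rho\log(e/\rho)}{\sqrt n}\Bigr\}.
\]
The choice $k=\lceil(n^2\rho/\ell)^{1/(2+\alpha)}\rceil$ gives the upper bound.

We prove the three lower bounds separately. To check smoothness, note that a function which is bounded by $b$ in absolute value and is $bN$-Lipschitz is $\alpha$-H\"older with constant $2bN^\alpha$.

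\emph{The term $a_n/\ell^2$.} Let $k=\lceil(n^2\rho)^{1/(2+\alpha)}\rceil$, $m=\lceil\ell\rceil$ and $\Delta=c_0\rho k^{-\alpha}\asymp a_n$. For a symmetric matrix $t\in[0,1]^{k\times k}$ with zero diagonal, put
\[
f_t(x,y)=\Delta\,t_{\lceil kx\rceil\lceil ky\rceil}\,|\sin(\pi kx)\sin(\pi ky)|.
\]
This graphon lies in $\cF_\alpha(M,\rho)$ if $c_0\le1/8$ is small enough. Under prior $i\in\{0,1\}$, draw the entries of $t$ above the diagonal independently from the measure $\nu_i$ of (P4).

For scalars $s,t\in[0,1]$,
\[
h(st)=s\eta(t)+t\eta(s)+st-\sum_{j\ge2}\frac{(st)^j}{j(j-1)}.
\]
As the first $m$ moments agree, the prior means of $\HH(f_t)$ differ by at least $c\Delta/m^2-\Delta^{m+1}\ge c'\Delta/\ell^2$. Under either prior, $\HH(f_t)$ is a sum of $\binom k2$ independent terms in $[0,2h(\Delta)/k^2]$. Its standard deviation is thus at most $C\Delta\ell/k=o(\Delta/\ell^2)$.

Now reveal $\xi$. With probability tending to one, each of the $k$ intervals contains at most $2n/k$ latent points. Given $\xi$, the blocks of $A$ are independent under each prior. A block has $N\le4n^2/k^2$ entries, with means $s_et$ for known $s_e\le\Delta$. The probability of each outcome of the block is a polynomial in $t$. Summed over outcomes, the absolute values of the coefficients of $t^j$ are at most the corresponding coefficient of $\prod_e(1+2s_et)$. This is at most $(2N\Delta)^j/j!\le1/j!$. So the two laws of the block are within total variation distance $\sum_{j>m}1/j!\le1/m!$. The two laws of $A$ are then within $k^2/m!+o(1)=o(1)$.

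An estimator with risk below a small constant times $\Delta/\ell^2$ would, by Markov's and Chebyshev's inequalities, identify the prior with probability at least $3/4$. This contradicts the total variation bound.

\emph{The term $\rho\log(e/\rho)/\sqrt n$.} For $0\le s\le1/2$, let $Q_s$ be the quantile function of the density $1+s(2x-1)$ on $[0,1]$. It is $2$-Lipschitz, $Q_s(x)\ge x$, and $\int_0^1(Q_s(x)-x)\,dx=s/6$. The graphon $f_s(x,y)=c_0\rho\{Q_s(x)+Q_s(y)\}$ lies in $\cF_\alpha(M,\rho)$ for small $c_0\le1/8$. Since $h'\ge\log(3/\rho)$ on $(0,\rho/4]$,
\[
\HH(f_s)-\HH(f_0)\ge\tfrac13c_0\,s\rho\log(3/\rho).
\]
Sampling from $f_s$ is the same as sampling from $f_0$ with the perturbed latent density. The Kullback--Leibler divergence between the two graph laws is therefore at most $ns^2/3$. Take $s=n^{-1/2}$ and apply Le Cam's two-point bound.

This also proves the remark after Theorem~\ref{thm:main}. Let $\rho=1$ and $e_n\to0$, and choose $s\asymp e_n$ so that the entropies differ by more than $2e_n$. By the Bretagnolle--Huber inequality, any estimator errs by more than $e_n$ with probability at least $\frac14e^{-ns^2/3}=e^{-o(n)}$ under one of the two graphons.

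\emph{The term $1/n$.} Let $p=1/(8n)$ and $\psi(x)=\sin2\pi x$. The graphons $f_0=p$ and $f_1=p\{1+\psi(x)\psi(y)\}$ lie in $\cF_\alpha(M,\rho)$, since $p/\rho\to0$. As $h''\le-1/(2p)$ on $(0,2p]$, their entropies differ by at least $p/16$. Let $\xi'$ be an independent copy of $\xi$ and put $s_i=\psi(\xi_i)\psi(\xi_i')$. The second moment of the likelihood ratio under $f_0$ is
\[
\E\prod_{i<j}\Bigl(1+\frac p{1-p}s_is_j\Bigr)\le\E\exp\Bigl\{\frac p{2(1-p)}\Bigl(\sum_is_i\Bigr)^2\Bigr\}\le\Bigl(1-\frac{np}{1-p}\Bigr)^{-1/2}\le\sqrt{7/6}.
\]
Here we used that $\sum_is_i$ is sub-Gaussian with variance proxy $n$. Le Cam's bound applies again.\qed

\section*{B.2\quad Proof of Theorem~\ref{thm:low}}
For a simple graph $F$ and a bounded symmetric kernel $U$, write $t(F,U)=\E\prod_{ij\in E(F)}U(\xi_i,\xi_j)$. A symmetric matrix is viewed as a step kernel with equal classes. We identify an edge set $S$ with the graph it spans, and let $\rk(S)$ be its number of vertices minus its number of components. This is the size of a largest forest in $S$, so it is subadditive under unions. Put
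\[
\varphi(u)=(1+u)\log(1+u),\qquad\Lambda(v)=\iint_{[0,1]^2}\varphi\bigl(v\sin(2\pi x)\sin(2\pi y)\bigr)\,dx\,dy.
\]

\begin{lemma}\label{lem:match}
For every $D_0$ there are $K$ and symmetric matrices $Q^0,Q^1\in(-\frac12,\frac12)^{K\times K}$ such that $t(F,Q^0)=t(F,Q^1)$ for every simple graph $F$ with at most $D_0$ edges, while $\sum_{a,b}\Lambda(Q^0_{ab})\ne\sum_{a,b}\Lambda(Q^1_{ab})$.
\end{lemma}

\begin{proof}
Ignoring isolated vertices, there are finitely many such $F$. Take $K$ larger than their number. The densities $t(F,Q)$ are polynomials in $(Q_{ab})_{a\le b}$, and their Jacobian has more columns than rows. It therefore has a nonzero kernel vector over the field of rational functions. Clearing denominators gives a nonzero polynomial vector field $X$ along whose trajectories all these densities are constant.

If the lemma were false, $\sum_{a,b}\Lambda(Q_{ab})$ would be constant along every trajectory in the open cube. Differentiating gives
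\[
\sum_aX_{aa}(Q)\Lambda'(Q_{aa})+2\sum_{a<b}X_{ab}(Q)\Lambda'(Q_{ab})=0
\]
throughout the cube. Choose $a\le b$ with $X_{ab}\not\equiv0$, and fix the other coordinates so that $X_{ab}$ remains a nonzero polynomial in $Q_{ab}$. The identity shows that $\Lambda'$ agrees with a rational function on an interval. On the other hand, $\varphi(u)=u+\sum_{j\ge2}(-u)^j/\{j(j-1)\}$ gives
\[
\Lambda'(v)=\sum_{j\ge2\text{ even}}\binom j{j/2}^2\frac{4^{-j}}{j-1}\,v^{j-1}.
\]
The coefficients are of order $j^{-2}$. So the series has radius of convergence exactly one and is bounded on the open unit disc. A rational function bounded on that disc has no pole in its closure, and its radius of convergence exceeds one. This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:sign}
For every $k$ there is a symmetric matrix $R\in\{-1,1\}^{k\times k}$ such that every simple graph $F$ with $e\ge1$ edges satisfies $|t(F,R)|\le(4e)^{3e}k^{e/2-\rk(F)}$.
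\end{lemma}

\begin{proof}
Densities multiply over components, so it suffices to treat connected $F$. Such a graph has $v\le e+1\le2e$ vertices. Draw the entries of $R$ on and above the diagonal as independent uniform signs. The square $t(F,R)^2$ is an average of sign products over the $k^{2v}$ maps from two disjoint copies of $F$ to $[k]$. A product has nonzero mean only if every entry of $R$ in it occurs at least twice. The image graph then has at most $e$ distinct edges and at most two components, hence at most $e+2$ vertices. There are at most $(2v)^{2v}k^{e+2}$ such maps. Thus
\[
\E\,t(F,R)^2\le(4e)^{4e}k^{e-2\rk(F)}.
\]
Up to isomorphism there are at most $e^{2e}$ connected graphs with $e$ edges. Summing over all of them,
\[
\E\sum_F\frac{t(F,R)^2}{(4e)^{6e}k^{e-2\rk(F)}}\le\sum_{e\ge1}16^{-e}<1.
\]
For some $R$, every term is therefore less than one.
\end{proof}

\emph{The two graphons.} Set
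\[
D_0=\lceil6/\epsilon\rceil,\qquad D=\lfloor n^{\epsilon/30}\rfloor,\qquad k=\lceil(n\rho)^{1/(1+\alpha)}\rceil,\qquad p=n^{-\epsilon}\min\{b_n,n^{-1/2}\}.
\]
Since $nb_n=(n\rho)^{1/(1+\alpha)}$,
\begin{equation}\label{eq:par}
np/k\le n^{-\epsilon},\qquad np^2\le n^{-2\epsilon},\qquad pk^\alpha/\rho\le2n^{-\epsilon}.
\end{equation}
Take $K,Q^0,Q^1$ from Lemma~\ref{lem:match}; they depend only on $\epsilon$. Take $R$ from Lemma~\ref{lem:sign}. Divide $[0,1]$ into $Kk$ equal intervals indexed by $[K]\times[k]$, and let $(a(x),b(x))$ be the index of the interval containing $x$. For $i=0,1$, define
\[
U_i(x,y)=Q^i_{a(x)a(y)}R_{b(x)b(y)}\sin(2\pi Kkx)\sin(2\pi Kky),\qquad f_i=p(1+U_i).
\]
The kernel $U_i$ vanishes on the grid lines, is bounded by $1/2$, and is $CKk$-Lipschitz. By~\eqref{eq:par}, $f_i\in\cF_\alpha(M,\rho)$ for large $n$.

For uniform $x$, the variables $a(x)$, $b(x)$ and $\sin(2\pi Kkx)$ are independent, and the last is symmetric. Using $h(y)=y\log(e/y)+O(y^2)$, we get
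\[
\HH(f_i)=p\log(e/p)-\frac p{K^2}\sum_{a,b}\Lambda(Q^i_{ab})+O(p^2).
\]
Hence $|\HH(f_1)-\HH(f_0)|\ge cp$.

By the same independence, $t_i(S):=t(S,U_i)$ is the product of $t(S,Q^i)$, $t(S,R)$, and a factor in $[-1,1]$ that does not depend on $i$. Thus $t_0(S)=t_1(S)$ for $|S|\le D_0$. Since also $|t_i(S)|\le1$,
\begin{equation}\label{eq:tb}
|t_i(S)|\le(4D)^{3|S|}\zeta(S)\quad\text{for }|S|\le D,\qquad\text{where }\zeta(S)=k^{-(\rk(S)-|S|/2)_+}.
\end{equation}
Subadditivity of $\rk$ gives $\zeta(T)\zeta(S\setminus T)\le\zeta(S)$ for $T\subseteq S$.

\emph{Reduction to a sum over subgraphs.} This step follows~\cite{sw,rswy}. For edge sets $S$ of the complete graph on $[n]$, define $\kappa_S$ recursively by
\begin{equation}\label{eq:kappa}
t_1(S)=\sum_{T\subseteq S}\kappa_T\,t_0(S\setminus T),
\end{equation}
so that $\kappa_\emptyset=1$. Let $Y_{uv}=(A_{uv}-p)/p$, and write $Y^S=\prod_{uv\in S}Y_{uv}$. Then $\E_{f_i}Y^S=t_i(S)$. As $A$ is binary, a polynomial of degree at most $D$ can be written as $g=\sum_{|S|\le D}c_SY^S$.

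Under $f_0$, write $Y_{uv}=U_0(\xi_u,\xi_v)+Z_{uv}$. Given $\xi$, the $Z_{uv}$ are independent and centered, with variance at least $1/(4p)$. Expanding gives $g=\sum_Tg_T(\xi)Z^T$, where $\E g_T=\sum_{S\supseteq T}c_St_0(S\setminus T)$. Conditional orthogonality and Jensen's inequality yield
\[
\Var_{f_0}g\ge\E\,\Var_{f_0}(g\mid\xi)\ge\sum_{T\ne\emptyset}(4p)^{-|T|}(\E g_T)^2.
\]
By~\eqref{eq:kappa}, $\E_{f_1}g-\E_{f_0}g=\sum_{T\ne\emptyset}\kappa_T\,\E g_T$. Cauchy--Schwarz now gives
\begin{equation}\label{eq:adv}
(\E_{f_1}g-\E_{f_0}g)^2\le\Var_{f_0}g\sum_{1\le|T|\le D}(4p)^{|T|}\kappa_T^2.
\end{equation}

\emph{Properties of $\kappa$.} Each of the following is proved by induction from~\eqref{eq:kappa}.
\begin{enumerate}
\item[(a)] $\kappa_S=0$ for $1\le|S|\le D_0$, because $t_0=t_1$ on such sets.
\item[(b)] $\kappa_{S_1\cup S_2}=\kappa_{S_1}\kappa_{S_2}$ for vertex-disjoint $S_1,S_2$. Indeed, $t_0$ and $t_1$ are multiplicative, so it suffices to multiply the identities~\eqref{eq:kappa} for $S_1$ and $S_2$ and compare with that for their union.
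\item[(c)] $|\kappa_S|\le(4D)^{4|S|}\zeta(S)$ for $|S|\le D$. To see this, let $x=4D$ and $e=|S|\ge1$. By~\eqref{eq:tb} and the induction hypothesis,
\[
|\kappa_S|\le x^{3e}\zeta(S)\Bigl\{1+\sum_{j<e}\binom ejx^j\Bigr\}=x^{3e}\zeta(S)\{1+(x+1)^e-x^e\}.
\]
The last factor is at most $x^e$, since $(1+1/x)^e\le\exp(1/4)<1.3$ and $x^e\ge4$.
\end{enumerate}

\emph{Summation.} Let $\Sigma$ be the part of the sum in~\eqref{eq:adv} over connected $T$. A connected edge set with $e\le D$ edges has $u+1$ vertices for some $1\le u\le e$. There are at most $n^{u+1}(2D)^{2e}$ such sets. By~(c), they contribute at most
\[
n\,(4D)^{10e}\cdot n^up^ek^{-(2u-e)_+}.
\]
If $e\le2u$, then~\eqref{eq:par} gives
\[
n^up^ek^{-(2u-e)}=(np^2)^{e-u}(np/k)^{2u-e}\le n^{-\epsilon e}.
\]
If $e>2u$, then $n^up^e\le(np^2)^{e/2}\le n^{-\epsilon e}$. By~(a) and $e\le2^e$, for large $n$,
\[
\Sigma\le n\sum_{e>D_0}\bigl\{2(4D)^{10}n^{-\epsilon}\bigr\}^e\le n\sum_{e>D_0}n^{-\epsilon e/2}\le2n^{-2}.
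\]
By~(b), the full sum in~\eqref{eq:adv} is at most $\exp(\Sigma)-1\le4n^{-2}$. This proves the second assertion of the theorem.

Finally, let $\mathcal R$ be the maximal root mean squared error of $g$ over $\cF_\alpha(M,\rho)$. The bias of $g$ under each $f_i$ and its standard deviation under $f_0$ are at most $\mathcal R$. Therefore
\[
cp\le|\HH(f_1)-\HH(f_0)|\le(2+2/n)\mathcal R.
\]
Proposition~\ref{prop:stat} also gives $\mathcal R\ge ca_n/\ell^2$. Since $\Psi_n\le a_n+\min\{b_n,n^{-1/2}\}$, we conclude that $\mathcal R\ge cn^{-\epsilon}\Psi_n$.\qed

\section*{C\quad Proof of Corollary~\ref{cor:clt}}
By (P3), it suffices to show that $\E|\Hh^{\cv}-U_n|=o(n^{-1/2})$, with $U_n$ as in Appendix~A.2. If $W$ is block-constant, then $\delta_k(W)=0$ for some fixed $k$. Lemma~\ref{lem:convex} and~\eqref{eq:comp} give the bound $O(\ell/n)$.

In the H\"older case, let $g$ be the block average of $W$ over $k=\lceil n^{1/(1+2\alpha)}\rceil$ equal intervals. As $W$ is bounded away from $0$ and $1$, the graphon $g$ is $k$-admissible for large $n$, and $\chi^2(g)=O(k^{-2\alpha})$. Lemma~\ref{lem:convex} gives the bound $O(n^{-2\alpha/(1+2\alpha)})$, which is $o(n^{-1/2})$ for $\alpha>1/2$.\qed

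\section*{D.0\quad Preliminaries}
\begin{enumerate}
\item[(P1)] \emph{Bernstein's inequality.} Let $Z$ be a sum of independent variables with values in $[0,b]$. With probability at least $1-2n^{-10}$,
\[
|Z-\E Z|\le C\bigl(\sqrt{\ell\,\Var Z}+b\ell\bigr).
\]
Since $\Var Z\le b\,\E Z$, on this event $Z\le2\E Z+Cb\ell$ and $\E Z\le2Z+Cb\ell$.

\item[(P2)] \emph{Norms of random matrices}~\cite[Corollary~3.12 and Remark~3.13]{bvh}. Let $Z$ be a symmetric $n\times n$ matrix with independent centered entries on and above the diagonal. If $|Z_{ij}|\le b$ and $\max_i\sum_j\E Z_{ij}^2\le\sigma^2$, then for an absolute constant $C$ and all $t\ge0$,
\[
\mathbb P(\|Z\|_{\rm op}\ge C\sigma+t)\le n\exp\{-t^2/(Cb^2)\}.
\]

\item[(P3)] \emph{Hoeffding's theorems on U-statistics.} For a bounded symmetric kernel $\phi$, the statistic $U=\binom n2^{-1}\sum_{i<j}\phi(\xi_i,\xi_j)$ has variance at most $2\|\phi\|_{L^2}^2/n$. For fixed $\phi$, the variable $\sqrt n\,(U-\E U)$ converges in law to $\mathrm N(0,4\,\Var\int\phi(\xi_1,y)\,dy)$.

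\item[(P4)] \emph{Moment matching}~\cite{wy,jvhw}. The best uniform approximation of $\eta$ on $[0,1]$ by polynomials of degree at most $m\ge1$ has error at least $c/m^2$, for an absolute constant $c>0$. By duality, there are probability measures $\nu_0,\nu_1$ on $[0,1]$ with equal first $m$ moments and $\int\eta\,d\nu_1-\int\eta\,d\nu_0\ge c/m^2$.
\end{enumerate}
\end{document}
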